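# Short proofs for the efficient comparison of independence structures of log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear models encode context-specific independencies through a set of features. Strappa and Bromberg compare two such sets by a confusion matrix over fully contextualized dependencies. They prove that this matrix can be computed efficiently in the number of variables, and that its error count is a metric. This work gives short, self-contained proofs of both results. One application of inclusion–exclusion yields the matrix in closed form, with a number of arithmetic operations linear in the number of variables. The original formulas, which use partition models, follow by expanding one product of indicator functions. The metric property follows because the fully contextualized dependencies determine every instantiated graph.

## 1. Introduction and Motivation

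This paper simplifies the theory behind a method for comparing the structures of two log-linear models. The method, due to Strappa and Bromberg [1], extends the Hamming distance between the graphs of Markov networks to models with context-specific independencies. For each pair of variables and each assignment to all the others, it asks whether the two models agree about the dependence of the pair. The answers form a confusion matrix.

There are exponentially many such questions. The main theorem of [1], its Theorem 1, obtains the matrix without enumerating them, through seven lemmas and three auxiliary lemmas. Its Theorem 2 shows that the number of disagreements is a metric, by an argument with paths and the Strong Union axiom. We know of no other proof of either result.

Our starting point is that the dependencies of a union of feature sets are the union of their dependencies. The whole matrix is therefore determined by three cardinalities, and inclusion–exclusion gives each of them directly. This proves efficient computability with no feature differences, no partitions and no loop over pairs of variables. To recover the original theorem in full, we also prove its formulas, from a single short lemma and with an explicit time bound.

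The tools are classical. Inclusion–exclusion was used to count the models of a Boolean formula by Iwama [2] and Lozinskii [3]. The telescoping identity in our lemma, and the classification of an assignment by the first term it satisfies, underlie the sums of disjoint products of reliability theory [4, 5]. Instantiated graphs are due to Højsgaard [6], and describing a structure by complete contexts is the idea behind canonical models (see [7]). The distance and the feature sets in Theorem 2 come from [1]. Our contribution is the closed formula and the shorter arguments, which use no result of [1].

Sections 2 and 3 fix the notation and state the problem. Section 4 treats the computation, and Section 5 the metric. Sections 6 and 7 summarize and conclude. Two appendices contain complements that the main proofs do not use.

## 2. Background knowledge and Notation

### 2.1. Random variables and log-linear models

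Let $V=\{0,\dots,n-1\}$, with $n\ge2$, index a set of discrete variables. The variable $X_k$ takes $q_k$ values, and $q=\max_k q_k$. A *configuration* $x$ is a set of assignments $X_k=v$, at most one per variable. Its *scope* $S_x\subseteq V$ is the set of assigned indices, and $X_k(x)$ is the value it gives to $X_k$. We write $x_U$ for a configuration with scope $U$. Configurations are *compatible* if their union is a configuration.

A *feature* is a configuration, and a *structure* is a finite set $F$ of features. Real weights $\theta$ turn it into a distribution over complete configurations:

$$p_\theta(x)\propto\exp\Big(\sum_{f\in F,\ f\subseteq x}\theta_f\Big).$$

Pairs $\{i,j\}$ of distinct indices are unordered. A *fully contextualized (FC) context* for a pair is a configuration with scope $V\setminus\{i,j\}$, and $\mathcal X^{ij}$ is the set of these contexts. Deleting from a feature $h$ any assignments to $X_i$ and $X_j$ gives $h^{ij}$.

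### 2.2. Independence

The *instantiated graph* $\mathcal G_F(x_U)$ has vertex set $V\setminus U$. Two vertices are adjacent when both lie in the scope of some $f\in F$ compatible with $x_U$.

Two rules appear in [1] for deciding that $F$ makes $X_i$ and $X_j$ independent given $x_U$ and $X_W$, where $\{i,j\}$, $U$ and $W$ are disjoint:

- **(R1)** For every $x_W$, the vertices $i$ and $j$ are not adjacent in $\mathcal G_F(x_U\cup x_W)$ [1, Section 2.3].
- **(R2)** $W$ separates $i$ from $j$ in $\mathcal G_F(x_U)$ [1, Section 5].

The rules differ in general, and our proofs hold for either one. Appendix B covers a third reading, namely independence in every $p_\theta$.

For an FC context $z$ the graph has only two vertices, so the rules coincide. The pair is dependent given $z$ exactly when $z$ belongs to

$$\mathcal X^{ij}(F)=\bigcup_{f\in F}\mathcal X^{ij}(f),\qquad\text{where}\quad \mathcal X^{ij}(f)=\{z\in\mathcal X^{ij}\mid i,j\in S_f,\ f^{ij}\subseteq z\}.\tag{1}$$

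### 2.3. Dependency models

The *complete dependency model* $\mathcal D_C(F)$ is the set of all triplets $I(X_i,X_j\mid x_U,X_W)$ for which the chosen rule gives dependence. Let $\mathcal T_{FC}$ be the set of triplets $I(X_i,X_j\mid z)$ with $z\in\mathcal X^{ij}$. The *FC dependency model* is $\mathcal D(F)=\mathcal D_C(F)\cap\mathcal T_{FC}$.

## 3. Structure comparison between log-linear models

The FC confusion matrix of $G$ with respect to $F$ consists of

$$TP=|\mathcal D(F)\cap\mathcal D(G)|,\qquad FN=|\mathcal D(F)\setminus\mathcal D(G)|,\qquad FP=|\mathcal D(G)\setminus\mathcal D(F)|,$$

and the number $TN$ of FC triplets in neither model. These four classes partition $\mathcal T_{FC}$, so

$$TP+FN+FP+TN=|\mathcal T_{FC}|=\sum_{\{i,j\}}\ \prod_{k\ne i,j}q_k.\tag{2}$$

Let $m=|F|+|G|$, and assume $m\ge1$. Efficiency is claimed in [1] for the number of variables, and expressly not for the number of features. We take this to mean time polynomial in $n$ for fixed $m$. Section 7 shows that a bound polynomial in both cannot be expected.

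## 4. Approach for an efficient comparison

Section 4.1 is by itself a complete proof that the matrix can be computed efficiently. Sections 4.2 and 4.3 establish the particular formulas of [1].

### 4.1. Confusion matrix in closed form

For a nonempty feature set $K$, let $S_K$ be the union of its scopes and $I_K$ their intersection. Let $B_K$ be the set of indices to which two members of $K$ give different values. The number of pairs with $B_K\subseteq\{i,j\}\subseteq I_K$ is

$$c(K)=\begin{cases}\dbinom{|I_K|-|B_K|}{2-|B_K|}&\text{if }B_K\subseteq I_K\text{ and }|B_K|\le2,\\[2mm] 0&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For a feature set $H$, put*

$$N(H)=\sum_{\emptyset\ne K\subseteq H}(-1)^{|K|+1}\,c(K)\prod_{k\notin S_K}q_k .$$

*Then, for any structures $F$ and $G$,*

$$\begin{aligned}TP&=N(F)+N(G)-N(F\cup G),&\qquad FN&=N(F\cup G)-N(G),\\ TN&=|\mathcal T_{FC}|-N(F\cup G),& FP&=N(F\cup G)-N(F).\end{aligned}$$

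*These counts can be computed with $O(2^m mn)$ operations on integers of $O(m+\log n+n\log q)$ bits.*

*Proof.* By (1), $\mathcal D(H)=\bigcup_{h\in H}\mathcal D(\{h\})$. A triplet $I(X_i,X_j\mid z)$ lies in $\mathcal D(\{h\})$ for every $h\in K$ exactly when $i,j\in I_K$ and $z$ contains every $h^{ij}$. Such a $z$ exists exactly when $B_K\subseteq\{i,j\}$. It is then prescribed on $S_K\setminus\{i,j\}$ and free outside $S_K$. Hence

$$\Big|\bigcap_{h\in K}\mathcal D(\{h\})\Big|=c(K)\prod_{k\notin S_K}q_k,$$

and inclusion–exclusion gives $N(H)=|\mathcal D(H)|$. The four formulas follow from $\mathcal D(F\cup G)=\mathcal D(F)\cup\mathcal D(G)$.

Each of the three sums has fewer than $2^m$ terms. Each term costs $O(mn)$ operations and is at most $n^2q^n$ in absolute value. Finally, $|\mathcal T_{FC}|$ is the coefficient of $t^2$ in $\prod_k(q_k+t)$, which is found in $O(n)$ operations by multiplying modulo $t^3$. ∎

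**Example 1.** Take six ternary variables and two features used in an example of [1]:

$$f=\langle X_0{=}2,X_1{=}1,X_2{=}0,X_5{=}0\rangle,\qquad g=\langle X_0{=}0,X_1{=}1,X_2{=}0,X_3{=}0,X_4{=}1\rangle.$$

For $F=\{f\}$ and $G=\{g\}$ we get $N(F)=6\cdot9=54$ and $N(G)=10\cdot3=30$. The set $K=\{f,g\}$ has $S_K=V$, $I_K=\{0,1,2\}$ and $B_K=\{0\}$, so $c(K)=2$ and $N(F\cup G)=82$. Therefore $TP=2$, $FN=52$, $FP=28$ and $TN=15\cdot81-82=1133$.

### 4.2. Preliminary definitions

Fix a pair $\{i,j\}$ and arbitrary assignments $x_i,x_j$ to its two variables. Let $\chi_h:\mathcal X^{ij}\to\{0,1\}$ be the indicator function of $\mathcal X^{ij}(h)$.

**Definition 1 (Union over $(i,j)$).** The union over $(i,j)$ of features $h_1,\dots,h_r$, with $r\ge1$, *exists* if every scope contains $i$ and $j$ and the $h_s^{ij}$ are compatible. It is then the feature

$$h_1\cup^{ij}\cdots\cup^{ij}h_r=h_1^{ij}\cup\dots\cup h_r^{ij}\cup x_i\cup x_j.$$

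Two features *overlap* if their union over $(i,j)$ exists.

Overlap is the condition $C_1(f)\wedge C_1(g)\wedge C_2(f,g)$ of [1]. A context contains several configurations exactly when it contains their union, so

$$\chi_{h_1}\cdots\chi_{h_r}=\begin{cases}\chi_{h_1\cup^{ij}\cdots\cup^{ij}h_r}&\text{if the union exists,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Definition 2 (Partition model).** A feature set $P$ *partitions* a set $Y\subseteq\mathcal X^{ij}$ if the sets $\mathcal X^{ij}(p)$, for $p\in P$, are pairwise disjoint and have union $Y$. A *partition model* of $H$ is a feature set that partitions $\mathcal X^{ij}(H)$.

**Definition 3 (Difference features).** If $f$ and $g$ overlap, $D^E_{fg}$ consists of the features

$$f\cup\{X_l=X_l(g)\mid l\in S_g\setminus S_f,\ l<k\}\cup\{X_k=v\},\qquad k\in S_g\setminus S_f,\quad v\ne X_k(g).$$

Otherwise we put $D^E_{fg}=\{f\}$. For a feature set $K$, let $R(f,K)$ be the set of all existing unions over $(i,j)$ of $f$ and one feature $d_g\in D^E_{fg}$ for each $g\in K$.

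**Definition 4 (The $H$ sets).** The set $H^{TP}$ consists of the unions $f\cup^{ij}g$ of overlapping $f\in F$ and $g\in G$. For $f\in F$, let

$$\begin{aligned}G^1(f)&=\{g\in G\mid \{i,j\}\not\subseteq S_f,\ \text{or both }i,j\in S_g\text{ and }g^{ij}\subseteq f^{ij}\},\\ G^2(f)&=\{g\in G\mid \{i,j\}\not\subseteq S_g,\ \text{or }f^{ij}\text{ and }g^{ij}\text{ are incompatible}\}.\end{aligned}$$

The set $H^{FN}$ consists of all existing unions over $(i,j)$ of a feature $f\in F$ with $G^1(f)=\emptyset$ and one feature $d_g\in D^E_{fg}$ for each $g\in G\setminus G^2(f)$. Exchanging $F$ and $G$ gives $H^{FP}$.

In [1], $H^{FN}$ is written in two parts, and $f$ is left out of the union when $G^2(f)=\emptyset$. Since every $d_g$ contains $f$, this gives the same set whenever $G\ne\emptyset$. When $G=\emptyset$ the feature $f$ must be kept, because an empty union would match every context.

### 4.3. Confusion matrix from partition models

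The following is Theorem 1 of [1], with a time bound added.

**Theorem 2.** *For each pair $\{i,j\}$, let $P^{TP}$, $P^{FN}$ and $P^{FP}$ be any partition models of $H^{TP}$, $H^{FN}$ and $H^{FP}$. Then*

$$\begin{aligned}TP_{ij}&:=|\mathcal X^{ij}(F)\cap\mathcal X^{ij}(G)|=\sum_{p\in P^{TP}}|\mathcal X^{ij}(p)|,\\ FN_{ij}&:=|\mathcal X^{ij}(F)\setminus\mathcal X^{ij}(G)|=\sum_{p\in P^{FN}}|\mathcal X^{ij}(p)|,\\ FP_{ij}&:=|\mathcal X^{ij}(G)\setminus\mathcal X^{ij}(F)|=\sum_{p\in P^{FP}}|\mathcal X^{ij}(p)|,\end{aligned}$$

*where $|\mathcal X^{ij}(p)|=\prod_{k\notin S_p}q_k$ whenever $i,j\in S_p$. The counts $TP$, $FN$ and $FP$ are the sums of these quantities over all pairs, and $TN$ is given by (2). Suitable partition models can be constructed, and the whole matrix evaluated, in $O(m^3n^3(nq)^m)$ operations.*

*Proof.* The decomposition over pairs and the size of $\mathcal X^{ij}(p)$ are immediate from (1). By Definition 2, the three formulas hold once each $H$ set is shown to have the right contexts. We use Lemma 1, proven below, which says that $R(f,K)$ partitions $\mathcal X^{ij}(f)\setminus\mathcal X^{ij}(K)$.

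1. *True positives.* A context lies in both $\mathcal X^{ij}(F)$ and $\mathcal X^{ij}(G)$ exactly when some product $\chi_f\chi_g$, with $f\in F$ and $g\in G$, equals $1$ on it. By (3), these contexts form $\mathcal X^{ij}(H^{TP})$.

2. *False negatives.* We have $H^{FN}=\bigcup_{f\in F}R(f,G)$. Indeed, if $G^1(f)\ne\emptyset$, then either no union involving $f$ exists or some $D^E_{fg}$ is empty, so $R(f,G)=\emptyset$. Also, for $g\in G^2(f)$ the only choice is $d_g=f$, which leaves the union unchanged. Lemma 1 now gives $\mathcal X^{ij}(H^{FN})=\mathcal X^{ij}(F)\setminus\mathcal X^{ij}(G)$.

3. *False positives.* Exchange $F$ and $G$.

4. *Efficiency.* Order $F$ and $G$, and let $F_{<f}$ and $G_{<g}$ denote the features preceding $f$ and $g$. Classify each context by the first feature it matches in each structure. By Lemma 1, we may take

$$P^{FN}=\bigcup_{f\in F}R(f,\;G\cup F_{<f}),\qquad P^{TP}=\bigcup_{\substack{f\in F,\ g\in G\\ \text{overlapping}}}R(f\cup^{ij}g,\;F_{<f}\cup G_{<g}),$$

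and define $P^{FP}$ symmetrically. Each of the $O(n^2)$ pairs requires $O(m^2)$ sets $R$. Since $|D^E_{fg}|\le nq$, each set $R$ arises from at most $(nq)^m$ choices, and each choice costs $O(mn)$ operations. ∎

**Lemma 1.** *For any feature $f$ and feature set $K$, the set $R(f,K)$ partitions $\mathcal X^{ij}(f)\setminus\mathcal X^{ij}(K)$.*

*Proof.* For every feature $g$,

$$\chi_f(1-\chi_g)=\sum_{d\in D^E_{fg}}\chi_d.\tag{4}$$

If $f$ and $g$ do not overlap, both sides equal $\chi_f$ by (3). If they overlap, let $e_1,\dots,e_r$ be the indicators of the assignments of $g$ on $S_g\setminus S_f$, in increasing order of index. Then (4) is the telescoping identity

$$\chi_f(1-e_1\cdots e_r)=\sum_{s=1}^r\chi_f\,e_1\cdots e_{s-1}(1-e_s),$$

with $1-e_s$ written as the sum of the indicators of the other values of its variable.

Multiplying (4) over $g\in K$, and using $\chi_f^2=\chi_f$, gives

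$$\chi_f\prod_{g\in K}(1-\chi_g)=\sum_{(d_g)}\ \chi_f\prod_{g\in K}\chi_{d_g},$$

where the sum runs over all choices $d_g\in D^E_{fg}$. The left side is the indicator of $\mathcal X^{ij}(f)\setminus\mathcal X^{ij}(K)$. By (3), the nonzero terms on the right are the $\chi_p$ with $p\in R(f,K)$. Indicators that add up to the indicator of a set have disjoint supports whose union is that set. ∎

## 5. Metric

The distance of [1] is $d(F,G)=FP+FN$. As in that work, two structures are identified when their complete dependency models are equal. The following is Theorem 2 of [1].

**Theorem 3.** *The function $d$ is nonnegative and symmetric, satisfies the triangle inequality, and vanishes exactly when $\mathcal D_C(F)=\mathcal D_C(G)$.*

*Proof.* By definition, $d(F,G)=|\mathcal D(F)\,\triangle\,\mathcal D(G)|$, the size of a symmetric difference.

1. *Nonnegativity and symmetry* are evident from this expression.

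2. *Triangle inequality.* Any three sets satisfy $A\triangle C\subseteq(A\triangle B)\cup(B\triangle C)$.

3. *Discrimination.* Equal complete models have equal intersections with $\mathcal T_{FC}$, so they are at distance zero. For the converse we show that $\mathcal D(F)$ determines $\mathcal D_C(F)$. Let $k,l\notin U$ be distinct. A feature $f$ with $k,l\in S_f$ is compatible with $x_U$ exactly when $f^{kl}\cup x_U$ extends to a context in $\mathcal X^{kl}$. Therefore

$$k\text{ and }l\text{ are adjacent in }\mathcal G_F(x_U)\iff\text{some }z\in\mathcal X^{kl}(F)\text{ contains }x_U.\tag{5}$$

The right side depends only on $\mathcal D(F)$. Thus $\mathcal D(F)$ determines every instantiated graph, and both (R1) and (R2) read $\mathcal D_C(F)$ from these graphs alone. ∎

## 6. Summary of the development

The table compares the ingredients of the two treatments.

| Claim | Argument in [1] | Argument here |
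|---|---|---|
| The matrix is efficiently computable | Feature unions, feature differences and a partitioning algorithm, for each pair | Inclusion–exclusion (Theorem 1) |
| The $H$ sets give the correct counts | Seven lemmas and three auxiliary lemmas | Expansion of one product (Lemma 1) |
| Distance zero implies equal complete models | Paths, a separation theorem and Strong Union | Equivalence (5) |

## 7. Conclusions

We have reproven both theorems of Strappa and Bromberg, and obtained a closed formula for their confusion matrix. For a fixed number of features, the formula needs a number of arithmetic operations linear in the number of variables.

Efficiency in the number of features is left as future work in [1]. For exact computation it is impossible unless every #P function is computable in polynomial time. Counting the satisfying assignments of a formula in conjunctive normal form is #P-complete [8], so by negation the same problem is #P-hard for disjunctive normal form. Given a formula in disjunctive normal form over binary variables $X_2,\dots,X_{n-1}$, regard its noncontradictory terms $t$ as configurations. Add binary variables $X_0,X_1$ and put

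$$G=\{\langle X_k{=}1,X_l{=}1\rangle\mid k<l,\ (k,l)\ne(0,1)\},\qquad F=G\cup\{t\cup\langle X_0{=}1,X_1{=}1\rangle\mid t\text{ a term}\}.$$

Every pair other than $\{0,1\}$ is dependent in all its contexts under both structures. Moreover, $\mathcal X^{01}(G)$ is empty, while $\mathcal X^{01}(F)$ is the set of satisfying assignments. Hence $d(F,G)$ is the number of these assignments.

## Appendix A. The partitioning algorithm

Theorem 2 constructs its own partition models. Here we check that Algorithm 1 of [1] may be used instead. That algorithm amounts to starting from $P=\emptyset$ and doing the following for each $h$ in an $H$ set:

1. Set $D=\{h\}$.
2. For each $p\in P$ in turn, replace $D$ by $\bigcup_{d\in D}D^E_{dp}$.
3. Add the features of $D$ to $P$.

**Lemma 2.** *The algorithm returns a partition model of its input. On the $H$ sets, it runs in time polynomial in $n$ and $q$ for fixed $m$.*

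*Proof.* By (4), each replacement multiplies $\sum_{d\in D}\chi_d$ by $1-\chi_p$. The final $D$ therefore partitions $\mathcal X^{ij}(h)\setminus\mathcal X^{ij}(P)$, which proves correctness by induction.

For the time bound, write $a_{<k}$ for the restriction of a configuration $a$ to the indices below $k$. A *piece* of $a$ is either empty or of the form $a_{<k}\cup\{X_k=v\}$, with $k\in S_a$ and $v$ any value. Let $\mathcal Q$ be the family of configurations that are unions of pieces of the configurations $e^{ij}$, for $e\in F\cup G$. Two compatible pieces of the same configuration are nested, so $|\mathcal Q|\le(nq+1)^m$.

The family $\mathcal Q$ contains each $e^{ij}$ and is closed under compatible unions. It is also closed under taking pieces. To see this, let $a\in\mathcal Q$ and $k\in S_a$. Restricting the pieces that form $a$ to the indices below $k$ gives pieces again. Some piece forming $a$, say a piece of $e^{ij}$, assigns $X_k$. Its restriction is $e^{ij}_{<k}$, which remains a piece when $X_k=v$ is added.

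For overlapping $f,g$ and $d\in D^E_{fg}$, the configuration $d^{ij}$ is the union of $f^{ij}$ and a piece of $g^{ij}$. Consequently every feature in the $H$ sets, in $D$ or in $P$ has the form $a\cup x_i\cup x_j$ with $a\in\mathcal Q$. Each of the three nested loops thus has length at most $(nq+1)^m$. ∎

## Appendix B. Independence read from the distributions

One may instead say that $F$ encodes an independence when it holds in $p_\theta$ for every $\theta$. For this reading, assume that every variable takes at least two values. The "if" part of the next lemma is a case of Højsgaard's global Markov property [6]. The converse uses the familiar device of switching off all interactions except those along a shortest path.

**Lemma 3.** *The variables $X_i$ and $X_j$ are independent given $x_U$ in every $p_\theta$ if and only if $i$ and $j$ lie in different components of $\mathcal G_F(x_U)$.*

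*Proof.* Conditioning on $x_U$ leaves a log-linear model on $V\setminus U$. Its features are the $f\setminus x_U$ with $f\in F$ compatible with $x_U$. Each scope lies within one component, so distinct components are independent.

Now suppose that $i$ and $j$ are connected. Among these features, take a shortest chain $f_1,\dots,f_r$ with scopes $S_1,\dots,S_r$ such that $i\in S_1$, $j\in S_r$ and consecutive scopes meet. By minimality, $i$ lies only in $S_1$, $j$ lies only in $S_r$, and nonconsecutive scopes are disjoint. Hence the sets

$$A_0=\{i\},\qquad A_s=S_s\cap S_{s+1}\quad(0<s<r),\qquad A_r=\{j\}$$

are nonempty and disjoint, and every other index lies in at most one $S_s$.

Give weight $\log2$ to the chain and weight $0$ to all other features. Summing out the remaining variables shows that the joint table of $X_i$ and $X_j$ is proportional to $M_1\cdots M_r$, where

$$M_s=\mathbf 1\mathbf 1^{\top}+c_s\,a_sb_s^{\top}.$$

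The rows and columns of $M_s$ are indexed by the configurations of $A_{s-1}$ and $A_s$. The unit vectors $a_s,b_s$ mark the restrictions of $f_s$ to these sets, and $c_s>0$.

Write $M_s=L_sT_s^{\top}$, with the two-column matrices $L_s=(\mathbf 1,\ c_sa_s)$ and $T_s=(\mathbf 1,\ b_s)$. Both have rank $2$, since each $A_s$ has $\nu_s\ge2$ configurations. For $0<s<r$, the number $\delta_s=b_s^{\top}a_{s+1}$ is $0$ or $1$, so

$$\det(T_s^{\top}L_{s+1})=c_{s+1}(\nu_s\delta_s-1)\ne0.$$

Thus $M_1\cdots M_r$ has rank $2$, whereas independence requires rank $1$. ∎

Independence given $x_U$ and $X_W$ means independence given $x_U\cup x_W$ for every $x_W$. By Lemma 3, this reading also depends only on the instantiated graphs, and it agrees with (1) on FC triplets. Theorems 1–3 therefore hold for it with the same proofs.
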